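# The cost of full interactions in optimal designs for total effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cross-over and block designs in which a response may depend on the treatments applied in several periods or plots. We ask how many more subjects are needed to estimate total effects when additivity is dropped and all interactions are allowed. The number of parameters may grow exponentially, but the cost is logarithmic. For approximate designs with $k$ periods, it is at most a factor $4(1+\log k)$, whatever the interference structure, the error covariance and the number of treatments. For two treatments, the largest possible cost is asymptotic to $2\log k$. For carry-over of order $m$, the cost is $O(\log m)$ for every $k$, and this is sharp up to a factor $\log\log m$. The designs that achieve these bounds are explicit.

## 1. Introduction

When an experiment is run to choose one treatment for use on its own, the relevant parameters are the total effects. The total effect of a treatment is the response obtained when that treatment occupies every period or plot that can influence the response. Bailey and Druilhet (2004), Druilhet and Tinsson (2012) and Kong, Zhang and Zheng (2022) study optimal circular designs for these effects when direct and neighbour effects are additive.

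Additivity is often hard to justify. The full interaction model of Sen and Mukerjee (1987) avoids it by giving a separate parameter to each combination of treatments. Bailey and Druilhet (2014) adapt the method of Kushner (1997) to total effects in this model. They compute optimal designs for first-order carry-over, uncorrelated errors and at most seven periods. They note that the number of classes of sequences to be examined grows like the Bell numbers, and that no additive optimum is available for comparison.

This leaves open the question of what the experimenter pays for giving up additivity. If a response depends on $r$ periods and there are $t$ treatments, its mean has $t^r$ parameters instead of about $rt$. Only $t$ of them enter the total effects, and it may be impossible to observe such parameters for two different treatments on one subject. One might therefore expect a very large loss.

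Let $P_t$ be the ratio of the numbers of subjects needed for a given precision under the two models, when each has its own universally optimal approximate design. We prove the following results.

* For every interference structure on $k$ periods and every covariance matrix,
$$P_t\le 4(1-1/t)(1+\log k).$$
The proof transforms a design for the additive model into one for the full interaction model. The transformation uses neither the interference structure nor the covariance matrix (Theorem 4).
* When interference is local, $k$ may be replaced by a local quantity. For carry-over of order $m$, we obtain $P_t\le\{4(1-1/t)+o(1)\}\log m$, uniformly in the number of periods and the covariance (Theorem 6).
* The largest value of $P_2$ is $(2+o(1))\log k$, even for uncorrelated errors on an undirected graph (Theorem 8). The order $\log k$ is sharp for every $t$. For cross-over designs, $P_t$ can be of order at least $\log m/\log\log m$ (Theorem 12).

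As a consequence, one semidefinite programme of polynomial size gives a design within a logarithmic factor of the full interaction optimum (Corollary 7).

Unrestricted neighbourhood interference is also studied in causal inference; see Kandiros et al. (2024), Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026). That work concerns randomisation error on one network with fixed potential outcomes. Here the structure is replicated, each replicate has its own unknown effect, and the two models are compared on the same structure. We know of no earlier comparison of this kind.

Several tools are borrowed. Thresholding a correlated Gaussian vector is the rounding method of Goemans and Williamson (1995), used in design by Guo, Liang and Toulis (2025) and Borusyak, Hull and Munro (2026). We integrate over the threshold, which gives the extension of Lovász (1983), and then apply Gaussian integration by parts [Stein (1981)]. This is a correlated analogue of Owen's (1972) formula for the Shapley value. The construction in Section 5.1 is guided by the level-one inequality for Boolean functions [O'Donnell (2014), Chapter 5].

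## 2. The designs and the models

There are $t\ge2$ treatments, and each subject is observed in $k$ periods. The words "subject" and "period" may be read as "block" and "plot". For each period $j$, a set $N_j\subseteq\{1,\dots,k\}$ containing $j$ lists the periods whose treatments may affect response $j$. For a cross-over design with carry-over of order $m$,
$$N_j=\{j-m,\dots,j\}\cap\{1,\dots,k\}.$$
For a field or a network, $N_j$ consists of $j$ and its neighbours.

A subject who receives the sequence $s\in\{1,\dots,t\}^k$ has response vector
$$y=\beta\mathbf 1+\xi(s)+\varepsilon .$$
Here $\beta$ is the fixed effect of that subject. The error $\varepsilon$ has mean zero and a known positive definite covariance matrix $\Sigma$. Subjects are independent. We compare two linear spaces of mean functions $\xi$.

* In the **full interaction model** $\mathcal F$, each $\xi_j(s)$ is an arbitrary function of $(s_i)_{i\in N_j}$.
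* In the **additive model** $\mathcal A$, $\xi_j(s)=\sum_{i\in N_j}\tau_{ji}(s_i)$, with arbitrary functions $\tau_{ji}$.

Both models contain period effects, and both let treatment effects vary with the period. Effects common to all periods are discussed in Section 6.1.

Fix a vector $c$ with $c'\mathbf 1=1$. The total effect of treatment $u$ is
$$\phi_u(\xi)=c'\xi(u,\dots,u).$$
Natural choices are equal weights on all periods, or on the periods after the $m$th.

We write $I_k$ for the identity matrix, $J_k=\mathbf 1\mathbf 1'$ and $Q_k=I_k-J_k/k$. The Euclidean norm is $|\cdot|$, and logarithms are natural.

## 3. Information matrices for total effects

### 3.1. Approximate designs

Put
$$W=\Sigma^{-1}-\frac{\Sigma^{-1}J_k\Sigma^{-1}}{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad \|x\|^2=x'Wx .$$
An approximate design $d$ is a probability distribution on sequences. By the extremal representation of Gaffke (1987), its information matrix per subject for $\phi$, under a model $\mathcal M$, is given by
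$$a'C_d^{\mathcal M}a=\min\{E_d\|x(s)\|^2: x\in\mathcal M,\ \phi(x)=a\},\qquad a\in\mathbb R^t. \tag{1}$$
Taking $x=\mathbf 1$ shows that its row sums are zero.

A design is *symmetric* if it is invariant under all permutations of the treatments. By (1), $C_d^{\mathcal M}$ is concave in $d$, so symmetrisation does not decrease its trace. For a symmetric design it is a multiple of $Q_t$. Put
$$h_{\mathcal M}(t)=\max_d\operatorname{tr}C_d^{\mathcal M}.$$
A symmetric design attains this maximum. Its information matrix is $h_{\mathcal M}(t)Q_t/(t-1)$, and it is universally optimal [Kiefer (1975)].

When $h_{\mathcal A}(t)>0$, the *cost of full interactions* is
$$P_t=h_{\mathcal A}(t)/h_{\mathcal F}(t)\ge1 .$$
Theorem 4 will show that the denominator is then positive. The same ratio of sample sizes applies to the A-, D- and E-criteria.

### 3.2. The additive model

Let $\mathcal W$ be the space of $k\times k$ matrices $w$ such that $w_{ji}=0$ whenever $i\notin N_j$. For a correlation matrix $M$, define
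$$\lambda(M)=\min\{\operatorname{tr}(w'WwM): w\in\mathcal W,\ c'w\mathbf 1=1\}.$$
Thus
$$\operatorname{tr}(w'WwM)\ge\lambda(M)(c'w\mathbf 1)^2\qquad\text{for all }w\in\mathcal W. \tag{2}$$

**Lemma 1.** *For a symmetric design $d$, let $M_d$ have $(i,l)$-entry $\{t\Pr_d(s_i=s_l)-1\}/(t-1)$. Then $M_d$ is a correlation matrix, and*
$$C_d^{\mathcal A}=t^{-1}\lambda(M_d)Q_t .$$

*Proof.* Let $f_u(s)$ have entries $1\{s_i=u\}-1/t$. Symmetry gives $E_df_u=0$ and $E_df_uf_v'=t^{-1}(Q_t)_{uv}M_d$, which proves the first claim.

Every $x\in\mathcal A$ has the form $\alpha+\sum_uw_uf_u(s)$, where $\alpha\in\mathbb R^k$, $w_u\in\mathcal W$ and $\sum_uw_u=0$. Hence
$$E_d\|x\|^2=\|\alpha\|^2+t^{-1}\sum_u\operatorname{tr}(w_u'Ww_uM_d).$$
If $\sum_u a_u=0$, the constraint $\phi(x)=a$ says that $c'\alpha=0$ and $c'w_u\mathbf 1=a_u$. By (2), the minimum is at least $t^{-1}\lambda(M_d)|a|^2$. This value is attained by $\alpha=0$ and $w_u=a_uw^*$, where $w^*$ attains $\lambda(M_d)$. ∎

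### 3.3. Reduction to two treatments

When there are two treatments we label them $\pm1$, and put $\delta(x)=x(\mathbf 1)-x(-\mathbf 1)$. For a two-treatment design $e$, let
$$\mathcal I_e^{\mathcal M}=\min\{E_e\|x(s)\|^2:x\in\mathcal M,\ c'\delta(x)=1\}.$$
Then $C_e^{\mathcal M}=2\mathcal I_e^{\mathcal M}Q_2$. In particular, $\mathcal I_e^{\mathcal A}=\lambda(M_e)/4$ when $e$ is symmetric.

Let $e^{(t)}$ be the design that chooses an ordered pair of distinct treatments uniformly at random and applies $e$ to that pair.

**Lemma 2.** *Under either model,*
$$C_{e^{(t)}}\ge\frac{2\mathcal I_e}{t-1}Q_t\qquad\text{and}\qquad h(2)\le h(t)\le2h(2).$$
*Consequently $P_2/2\le P_t\le2P_2$.*

*Proof.* Suppose that $\phi(x)=a$. Given the pair $(u,v)$, the mean of $\|x(s)\|^2$ is at least $\mathcal I_e(a_u-a_v)^2$. Averaging over pairs gives the first inequality, and taking traces gives $h(t)\ge h(2)$.

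Now let $d$ be any design for $t$ treatments. Let $\sigma_1,\dots,\sigma_t$ be independent random signs, and let $e$ be the law of $\sigma(s)=(\sigma_{s_1},\dots,\sigma_{s_k})$ when $s$ has law $d$. Choose a two-treatment function $x$ in the model with $c'\delta(x)=2$ and $E_e\|x\|^2=4\mathcal I_e$.

The functions $x^u(s)=E_\sigma[\sigma_ux(\sigma(s))]$ belong to the corresponding model for $t$ treatments, and $\phi_v(x^u)=1\{u=v\}$. By (1) and Bessel's inequality,
$$\operatorname{tr}C_d\le\sum_uE_d\|x^u\|^2\le E_e\|x\|^2=4\mathcal I_e\le2h(2).\qquad∎$$

## 4. Efficient approximate designs

### 4.1. Threshold designs

Throughout this section, $M$ is a correlation matrix and $g\sim N(0,M)$. We write $\operatorname{sgn}(g-\theta)$ for the sequence whose $i$th entry is $+1$ if $g_i>\theta$ and $-1$ otherwise.

The key fact is that Gaussian regression respects the sets $N_j$, however the coordinates of $g$ are correlated.

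**Lemma 3.** *Let $M$ be nonsingular. Let $Y:\mathbb R^k\to\mathbb R^k$ be Lipschitz, with $Y_j$ depending only on the coordinates in $N_j$. Put*
$$\delta=\frac{d}{dz}E\,Y(g+z\mathbf 1)\Big|_{z=0}.$$
*Then $E[Y(g)g']=wM$ for some $w\in\mathcal W$ with $w\mathbf 1=\delta$. Moreover, for every square-integrable $Z$ satisfying $Z(-g)=Z(g)$,*
$$\lambda(M)(c'\delta)^2\le E\|Y(g)+Z(g)\|^2 .$$

*Proof.* Put $w_{ji}=E[\partial Y_j/\partial g_i]$. Then $w\in\mathcal W$ and $w\mathbf 1=\delta$. Gaussian integration by parts gives $E[Yg']=wM$. Since $E[Zg']=0$, the vector $Y+Z-wg$ is uncorrelated with $g$. Therefore
$$E\|Y+Z\|^2\ge E\|wg\|^2=\operatorname{tr}(w'WwM),$$
and (2) applies. ∎

Put $R=\max_i|g_i|$ and $\kappa(M)=ER^2$. The *threshold design* $e(M)$ is the law of $\operatorname{sgn}(g-\theta)$ when $(g,\theta)$ has density
$$\frac{R}{2\kappa(M)}\,1\{|\theta|\le R\} \tag{3}$$
with respect to the product of $N(0,M)$ and Lebesgue measure. Equivalently, the Gaussian law is weighted by $R^2$, and $\theta$ is then uniform on $[-R,R]$.

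**Theorem 4.** *For every correlation matrix $M$,*
$$\mathcal I^{\mathcal F}_{e(M)}\ge\frac{\lambda(M)}{4\kappa(M)}\qquad\text{and}\qquad\kappa(M)\le2(1+\log k).$$
*Hence, for every symmetric design $d$, the design $\tilde d=e(M_d)^{(t)}$ satisfies*
$$C_{\tilde d}^{\mathcal F}\ \ge\ \frac{t}{4(t-1)(1+\log k)}\,C_d^{\mathcal A} \tag{4}$$
*simultaneously for all choices of $N_1,\dots,N_k$, $\Sigma$ and $c$. In particular,*
$$P_t\le4(1-1/t)(1+\log k).$$

*Proof.* Suppose first that $M$ is nonsingular. For a two-treatment function $x\in\mathcal F$, put
$$Y(g)=\int_{-\infty}^{\infty}\bigl\{x(\operatorname{sgn}(g-\theta))-x(\operatorname{sgn}(\mathbf 0-\theta))\bigr\}\,d\theta .$$
The integrand vanishes for $|\theta|>R$. Changing $g_i$ by $z$ alters it only on an interval of length $|z|$, so $Y$ is Lipschitz. Also, $Y_j$ depends only on the coordinates in $N_j$. A change of variable gives
$$Y(g+z\mathbf 1)=Y(g)+z\,\delta(x).$$

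The function $Z(g)=R\{x(\mathbf 1)+x(-\mathbf 1)\}$ is even, and
$$Y(g)+Z(g)=\int_{-R}^Rx(\operatorname{sgn}(g-\theta))\,d\theta .$$
Lemma 3 and the Cauchy–Schwarz inequality give
$$\lambda(M)\{c'\delta(x)\}^2\le E\Bigl[2R\int_{-R}^R\|x(\operatorname{sgn}(g-\theta))\|^2d\theta\Bigr]=4\kappa(M)\,E_{e(M)}\|x\|^2. \tag{5}$$

If $M$ is singular, apply (5) to $M_\epsilon=(1-\epsilon)M+\epsilon I_k$ and let $\epsilon\to0$. We have $\lambda(M_\epsilon)\ge(1-\epsilon)\lambda(M)$. The expression in brackets is continuous in $g$ and has at most quadratic growth, so its expectation converges. Thus (5) holds for all $M$, which proves the first inequality.

Since $\Pr(g_i^2>z)\le e^{-z/2}$,
$$\kappa(M)\le\int_0^\infty\min(1,ke^{-z/2})\,dz=2\log k+2 .$$
Lemmas 1 and 2 now give (4). For the last claim, take $d$ optimal under $\mathcal A$. ∎

### 4.2. Local interference

Put $U_i=\bigcup\{N_j:i\in N_j\}$. Suppose that the periods can be partitioned into $\chi$ classes so that, within each class, the sets $U_i$ are disjoint. For carry-over of order $m$ we may take $\chi=2m+1$. For a graph of maximum degree $\Delta$, greedy colouring allows $\chi=\Delta^4+1$.

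We now restrict the threshold to a fixed interval $[-T,T]$. The sequences at its ends need not be constant. The next lemma expresses the resulting error as a small multiple of another comparison of two sequences.

**Lemma 5.** *Let $T>0$, $p=\Pr(g_1>T)$ and $\eta=2p\chi$. There is a random pair of sequences $(b^+,b^-)$ such that, for every two-treatment function $x\in\mathcal F$,*
$$\delta(x)=E\,x(\operatorname{sgn}(g+T))-E\,x(\operatorname{sgn}(g-T))+\eta\,E\{x(b^+)-x(b^-)\}.$$

*Proof.* Let $D_ix(s)$ be the change in $x(s)$ when the $i$th entry moves from $-1$ to $+1$. It depends only on the entries in $U_i$. Put $s=\operatorname{sgn}(g-T)$, and let $\nu_i$ be the law of $(s_1,\dots,s_i,-1,\dots,-1)$ given $s_i=+1$. Changing the entries one at a time gives
$$E\,x(s)-x(-\mathbf 1)=p\sum_iE_{\nu_i}D_ix .$$

Choose one of the $\chi$ classes, $\Gamma$, uniformly at random. For each $i\in\Gamma$, draw $r^i$ from $\nu_i$. Let $b^+$ agree with $r^i$ on $U_i$ for each $i\in\Gamma$, and equal $-1$ elsewhere. Obtain $b^-$ from $b^+$ by changing the entries in $\Gamma$ to $-1$.

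A set $N_j$ contains at most one $i\in\Gamma$, and in that case $N_j\subseteq U_i$. Hence $x(b^+)-x(b^-)=\sum_{i\in\Gamma}D_ix(r^i)$, and
$$E\,x(\operatorname{sgn}(g-T))-x(-\mathbf 1)=p\chi\,E\{x(b^+)-x(b^-)\}.$$
Applying this identity to $s\mapsto-x(-s)$ gives
$$x(\mathbf 1)-E\,x(\operatorname{sgn}(g+T))=p\chi\,E\{x(-b^-)-x(-b^+)\}.$$
Add the two identities, and mix the two pairs with equal probabilities. ∎

**Theorem 6.** *Put $\kappa_\chi=(\sqrt{2+2\log\chi}+0.4)^2$. For every correlation matrix $M$ there is a two-treatment design $e$, not depending on $\Sigma$ or $c$, with*
$$\mathcal I_e^{\mathcal F}\ge\lambda(M)/(4\kappa_\chi).$$
*Hence $P_t\le2(1-1/t)\kappa_\chi$. For cross-over designs with carry-over of order $m$,*
$$P_t\le2(1-1/t)\bigl(\sqrt{2+2\log(2m+1)}+0.4\bigr)^2$$
*for all $k$, $t$, $\Sigma$ and $c$.*

*Proof.* Take $T=\sqrt{2+2\log\chi}$. The bound $p\le e^{-T^2/2}/(T\sqrt{2\pi})$ gives $\eta<0.3/T$. Since $T\ge\sqrt2$, it follows that $T/(1-\eta)\le T+0.4$.

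For a pair of sequences $\omega=(s^+,s^-)$ and $z\in\{\pm1\}^k$, let $\omega(z)$ have $i$th entry $s_i^+$ if $z_i=+1$ and $s_i^-$ otherwise. If $x\in\mathcal F$, then $x\circ\omega\in\mathcal F$. Put
$$G_\omega=E\,x(\omega(\operatorname{sgn}(g+T)))-E\,x(\omega(\operatorname{sgn}(g-T))).$$
Apply Lemma 3 to $Y(g)=\int_{-T}^Tx(\omega(\operatorname{sgn}(g-\theta)))\,d\theta$, with $Z=0$. The derivative in that lemma equals $G_\omega$. Therefore
$$\lambda(M)(c'G_\omega)^2\le4T^2E\|x(\omega(\operatorname{sgn}(g-\theta)))\|^2, \tag{6}$$
where $\theta$ is uniform on $[-T,T]$ and independent of $g$. This extends to singular $M$ as before, because $\Pr(g_i=\pm T)=0$.

Define random pairs by $\omega_0=(\mathbf 1,-\mathbf 1)$ and $\omega_{r+1}=(\omega_r(b^+),\omega_r(b^-))$, using an independent copy of $(b^+,b^-)$ at each step. Lemma 5, applied to $x\circ\omega_r$, gives
$$E\,\delta(x\circ\omega_r)=EG_{\omega_r}+\eta\,E\,\delta(x\circ\omega_{r+1}).$$
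Since $x$ is bounded, iteration yields
$$\delta(x)=\sum_{r\ge0}\eta^rEG_{\omega_r}=(1-\eta)^{-1}EG_\omega ,$$
where $\omega$ equals $\omega_r$ with probability $(1-\eta)\eta^r$.

Let $e$ be the law of $\omega(\operatorname{sgn}(g-\theta))$, with $\omega$, $g$ and $\theta$ independent. Jensen's inequality and (6) give
$$\lambda(M)\{c'\delta(x)\}^2\le4T^2(1-\eta)^{-2}E_e\|x\|^2\le4\kappa_\chi E_e\|x\|^2 .$$
The bounds on $P_t$ follow from Lemmas 1 and 2. ∎

### 4.3. Determination of efficient designs

Theorems 4 and 6 do not require $M$ to come from a design. This gives a procedure that avoids enumerating sequences.

*Step 1.* Maximise $\lambda(M)$ over all correlation matrices. Denote a maximiser by $M^*$ and the maximum by $\lambda^*$.

*Step 2.* Construct $e$ from $M^*$ by Theorem 4 or Theorem 6, whichever gives the better bound.

*Step 3.* Use the design $e^{(t)}$.

Step 1 is a semidefinite programme. Indeed, $\lambda(M)\ge z$ if and only if $\operatorname{tr}(w'WwM)-z(c'w\mathbf 1)^2$ is nonnegative on $\mathcal W$. This is a linear matrix inequality in $(M,z)$, of order $\sum_j|N_j|\le k^2$. It does not involve $t$.

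**Corollary 7.** *With $\kappa=\min\{2+2\log k,\kappa_\chi\}$, the resulting design satisfies*
$$C^{\mathcal F}_{e^{(t)}}\ge\frac{\lambda^*}{2\kappa(t-1)}Q_t,\qquad\text{while}\qquad h_{\mathcal F}(t)\le h_{\mathcal A}(t)\le(1-1/t)\lambda^* .$$
*Its A-, D- and E-efficiencies are at least $t/\{2\kappa(t-1)\}$ under every linear model between $\mathcal A$ and $\mathcal F$.*

*Proof.* Combine Lemmas 1 and 2 with Theorems 4 and 6. By (1), the information matrix under an intermediate model lies between $C^{\mathcal F}$ and $C^{\mathcal A}$. ∎

## 5. Sharpness of the bounds

### 5.1. Uncorrelated errors on a graph

**Theorem 8.** *Let $\Sigma=I_k$ and $c=\mathbf 1/k$. There are undirected graphs on $k$ vertices, with closed neighbourhoods $N_j$, for which*
$$P_2\ge(2-o(1))\log k\qquad\text{as }k\to\infty .$$
*Thus the supremum of $P_2$ over all structures on $k$ periods is asymptotic to $2\log k$. For the same graphs, $P_t\ge(1-o(1))\log k$ uniformly in $t$.*

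We attach a vector to each plot so that almost every neighbourhood lies in a hyperplane that misses the origin. Additive functions cannot avoid the variation that this creates. Nonlinear functions can make most of their change where one treatment is rare.

Put
$$\ell=\log k,\qquad a=4\lceil\ell^5\rceil,\qquad D=a^2 .$$
Choose $K\in\{\lfloor k/D^3\rfloor,\lfloor k/D^3\rfloor+1\}$ so that $B=k-K$ is even. All estimates below are for $k\to\infty$.

Let $\mathcal G$ be the set of vectors in $\{\pm1\}^D$ with an even number of negative entries. In this subsection, $y$ denotes a uniform element of $\mathcal G$. Any four of its entries are independent. For $v\in\mathcal G$, put
$$H(y,v)=\frac{1\{y'v=a\}}{\Pr(y'v=a)},\qquad \rho(y,v)=H(y,v)-1-\frac{y'v}{a}.$$

**Lemma 9.** *We have $E\rho(y,v)=0$, $E[\rho(y,v)y]=0$ and $E\rho(y,v)^2=O(\sqrt D)$. Uniformly for $v,\tilde v\in\mathcal G$ with $|v'\tilde v|\le3\sqrt{\ell D}$,*
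$$E[\rho(y,v)\rho(y,\tilde v)]=O\{(\ell/D)^{3/2}\}.$$

*Proof.* We have $EH=1$, and symmetry among the coordinates gives $E[Hy]=(a/D)v=v/a$. This proves the first two claims. With $\tau=v'\tilde v/D$, it also gives
$$E[\rho(y,v)\rho(y,\tilde v)]=E[H(y,v)H(y,\tilde v)]-1-\tau . \tag{7}$$

Let $\pi_r(z)$ be the probability that $r$ independent signs sum to $z$. For $z\equiv r \pmod 2$ and $z^2=O(r)$, Stirling's formula gives
$$\log\pi_r(z)=\frac12\log\frac{2}{\pi r}-\frac{z^2}{2r}+\epsilon(r,z)+O(r^{-2}),$$
where
$$\epsilon(r,z)=-\frac1{4r}+\frac{z^2}{2r^2}-\frac{z^4}{12r^3}.$$
Since $4$ divides $a$, every sign vector having inner product $a$ with $v$ belongs to $\mathcal G$. Thus $\Pr(y'v=a)=2\pi_D(a)$, and $E\rho^2\le EH^2=O(\sqrt D)$.

The vectors $v$ and $\tilde v$ differ in an even number $D(1-\tau)/2$ of places. Separating these places from the others gives
$$E[H(y,v)H(y,\tilde v)]=\frac{\pi_{D(1-\tau)/2}(0)\,\pi_{D(1+\tau)/2}(a)}{2\pi_D(a)^2}.$$
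At $\tau=0$ the correction terms cancel, because
$$\epsilon(D/2,0)+\epsilon(D/2,a)-2\epsilon(D,a)=\Bigl(-\frac12+\frac56-\frac13\Bigr)\frac1D=0 .$$
The ratio is therefore
$$(1-\tau^2)^{-1/2}\exp\Bigl\{\frac{\tau}{1+\tau}+O\Bigl(\frac{|\tau|}D+\frac1{D^2}\Bigr)\Bigr\}=1+\tau+O\Bigl(|\tau|^3+\frac{|\tau|}D+\frac1{D^2}\Bigr).$$
Substitute this in (7). ∎

**Lemma 10.** *For large $k$ there are $v_1,\dots,v_K\in\mathcal G$ such that:*

*(i) $|v_i'v_l|\le3\sqrt{\ell D}$ whenever $i\ne l$;*

*(ii) for every $A\subseteq\{1,\dots,K\}$ with $|A|\ge D^2/2$, the mean $\bar v_A$ of $(v_i)_{i\in A}$ satisfies*
$$|\bar v_A|^2\le\frac{2\{\log(K/|A|)+4\}}{1-1/\ell}.$$

*Proof.* Choose the vectors independently and uniformly from $\mathcal G$. The uniform law on $\mathcal G$ has density at most $2$ relative to independent signs. By Hoeffding's inequality, (i) fails with probability $O(k^2e^{-9\ell/2})$.

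Let $|A|=r\ge D^2/2$. A sum $S$ of $r$ independent signs satisfies $E\exp\{zS^2/(2r)\}\le(1-z)^{-1/2}$ for $0<z<1$. Hence
$$E\exp\{(1-1/\ell)\,r|\bar v_A|^2/2\}\le2^r\ell^{D/2}\le(2e)^r .$$
There are at most $(eK/r)^r$ sets of size $r$. By Markov's inequality, (ii) fails with probability at most $\sum_{r\ge D^2/2}(2e^{-2})^r$, which tends to zero. ∎

Fix such vectors. For $A\subseteq\{1,\dots,K\}$, put
$$p(A)=\frac{|A|}K,\qquad p_y(A)=\frac1K\sum_{i\in A}H(y,v_i).$$
Let $p_0=D^2/K$ and $p_1=e^{-\sqrt\ell}$. Define
$$\psi(p)=\sqrt{2\log(1/p)}-\sqrt{2\log(1/p_1)}\qquad(p_0\le p\le p_1),$$
and extend $\psi$ continuously to $[0,\infty)$ by constants. With $\Psi=\psi(0)$, we have $0\le\psi\le\Psi$, $\Psi^2\le2\ell$ and $\Psi^2\sim2\ell$.

**Lemma 11.** *Uniformly in $A$,*
$$E\{\psi(p_y(A))-\psi(p(A))\}^2\le(1+o(1))/D .$$
*The left side is $o(1/D)$ uniformly for $p(A)\ge1/2$.*

*Proof.* Suppose first that $|A|\ge D^2/2$, and write $p=p(A)$. Then $p_y(A)=p(1+U+V)$, where
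$$U=y'\bar v_A/a,\qquad V=|A|^{-1}\sum_{i\in A}\rho(y,v_i).$$
By Lemmas 9 and 10, $E[UV]=0$ and
$$EU^2=|\bar v_A|^2/D,\qquad EU^4\le3(EU^2)^2=O(\ell^2/D^2),\qquad EV^2=O\{(\ell/D)^{3/2}\}.$$
Since $\sqrt D\ge\ell^5$, we have $EV^2=o(1/D)$ and
$$\Pr(|U+V|>1/\ell)=O(\ell^6D^{-2}+\ell^{7/2}D^{-3/2})=o\{1/(\ell D)\}. \tag{8}$$
This event contributes $o(1/D)$ to the expectation, because $\Psi^2\le2\ell$.

Consider its complement. If $p>2p_1$, both values of $\psi$ are zero there. If $p\le2p_1$, then $\log(1/p)\ge\sqrt\ell-1$. The derivative of $\psi$ at $q<1$ is at most $1/\{q\sqrt{2\log(1/q)}\}$ in absolute value. So the contribution is at most
$$(1+o(1))\frac{EU^2+EV^2}{2\log(1/p)}\le\frac{1+o(1)}D,$$
by Lemma 10(ii).

Finally, suppose that $|A|<D^2/2$, and enlarge $A$ to a set $\tilde A$ of size $D^2/2$. The difference in the lemma vanishes unless $p_y(A)>p_0$. In that case $p_y(\tilde A)>2p(\tilde A)$, so (8) for $\tilde A$ gives the bound $o(1/D)$. ∎

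*Proof of Theorem 8.* Put
$$X(y,A)=\psi(p_y(A^c))-\psi(p_y(A)),\qquad \bar X(A)=\psi(p(A^c))-\psi(p(A)).$$
One of $A$ and $A^c$ has at least $K/2$ elements. Lemma 11 and Minkowski's inequality therefore give $E(X-\bar X)^2\le(1+o(1))/D$, uniformly in $A$.

*The graph.* Draw $B/2$ independent copies of $y$ and adjoin their negatives, to obtain $y_1,\dots,y_B$. We have $(X-\bar X)^2\le8\ell$. For a fixed $A$, Hoeffding's inequality shows that the sample mean of $(X-\bar X)^2$ exceeds its expectation by $1/(\ell D)$ with probability at most $\exp\{-B/(64\ell^4D^2)\}$. This is $o(2^{-K})$, since $B\sim KD^3$. We may thus fix the $y_j$ so that
$$\sum_jy_j=0,\qquad \max_A\sum_j\{X(y_j,A)-\bar X(A)\}^2\le(1+o(1))B/D. \tag{9}$$
The graph is bipartite. It has $K$ *sources*, labelled by the $v_i$, and $B$ *receivers*, labelled by the $y_j$. Source $i$ and receiver $j$ are adjacent when $y_j'v_i=a$. Here $W=Q_k$.

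*The full interaction model.* Let $A(s)$ be the set of sources given treatment $+1$. Put $x_j(s)=X(y_j,A(s))$ for a receiver, and $x_j(s)=0$ for a source. Then $x\in\mathcal F$. For every $s$, (9) gives
$$\|x(s)\|^2\le|x(s)-\bar X(A(s))\mathbf 1|^2\le(1+o(1))B/D+K\Psi^2=(1+o(1))k/D .$$
For $s=\pm\mathbf 1$ we have $\bar X=\pm\Psi$, so the same bound gives $c'\delta(x)=2\Psi+O(D^{-1/2})$. Hence every design $e$ satisfies
$$\mathcal I_e^{\mathcal F}\le(1+o(1))\frac{k}{8\ell D}. \tag{10}$$

*The additive model.* Give each receiver $j$ a sign vector $v_j$ with $y_j'v_j=a$. Every plot now has a vector, and $y_j'v_i=a$ for each receiver $j$ and every $i\in N_j$.

Define a symmetric design $e$ as follows. With probability $1/a$, use $\pm\mathbf 1$. Otherwise, choose a coordinate $r$ uniformly and use $\pm(v_{1r},\dots,v_{kr})$. In both cases the sign is uniform.

Let $w\in\mathcal W$ satisfy $c'w\mathbf 1=1$. Put $\delta=w\mathbf 1$ and $b_j=\sum_iw_{ji}v_i$, and let $\bar b$ be the mean of all the $b_j$. Then
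$$\operatorname{tr}(w'Q_kwM_e)=\frac{1-1/a}{D}\sum_j|b_j-\bar b|^2+\frac1a\sum_j(\delta_j-1)^2 .$$
Let $z$ be the mean of $\delta_j$ over the receivers. For a receiver, $y_j'b_j=a\delta_j$. Summing over receivers and using (9), we obtain $aBz=\sum_jy_j'(b_j-\bar b)$. The Cauchy–Schwarz inequality then gives $\sum_j|b_j-\bar b|^2\ge Bz^2$. Therefore
$$\lambda(M_e)\ge B\min_z\Bigl\{\frac{(1-1/a)z^2}D+\frac{(1-z)^2}a\Bigr\}=\frac{B}{D/(1-1/a)+a}=(1-o(1))\frac kD .$$
Thus $\mathcal I_e^{\mathcal A}\ge(1-o(1))k/(4D)$. Comparison with (10) gives $P_2\ge(2-o(1))\ell$. The other claims follow from Theorem 4 and Lemma 2. ∎

### 5.2. Cross-over designs

The cost remains unbounded when the sets $N_j$ are windows of consecutive periods.

**Theorem 12.** *Let $m\ge4$ and $L=\lfloor\log_2m\rfloor-1$. There are $k$ and a positive definite $\Sigma$ such that, for carry-over of order $m$ and $c=\mathbf 1/k$,*
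$$P_2\ge\frac{L}{56\log(L+1)}.$$
*For every $t$, the cost $P_t$ is at least half this bound.*

*Proof.* Take a complete binary tree with $L$ levels and $\nu=2^L-1$ nodes, so that $2\nu\le m$. Give a node $\alpha$ at depth $r$ the weight $\mu_\alpha=2^{-r}$, the root having depth zero. The weights sum to $L$. We count each node among its own ancestors and descendants.

*A bound for subtrees.* For $z\in\mathbb R^\nu$, let $S_\alpha(z)$ be the sum of $(\mu_\beta/\mu_\alpha)z_\beta$ over the descendants $\beta$ of $\alpha$. For each leaf, take the maximum of $0$ and the values $S_\alpha(z)$ at its ancestors. Let $f(z)$ be the average of these maxima over the leaves.

A set $\mathcal T$ of nodes that is closed under taking descendants is a disjoint union of complete subtrees. Hence
$$\sum_{\alpha\in\mathcal T}\mu_\alpha z_\alpha\le f(z). \tag{11}$$
If $G\sim N(0,I_\nu)$, each $S_\alpha(G)$ has variance at most $2$. Thus $Ef(G)\le2\sqrt{\log(L+1)}$. Also $E|G|\ge\sqrt{2\nu/\pi}$. By homogeneity, the mean of $f$ on the unit sphere is at most $\{2\pi\log(L+1)/\nu\}^{1/2}$.

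Since $f$ is Lipschitz, the law of large numbers for Haar-distributed orthogonal matrices applies uniformly on the sphere. So there are an integer $B$ and orthogonal matrices $O_1,\dots,O_B$ with
$$\max_{|u|=1}\frac1B\sum_{r=1}^Bf(O_r'u)\le\{6.5\log(L+1)/\nu\}^{1/2}. \tag{12}$$
Write $o_{r\alpha}$ for column $\alpha$ of $O_r$.

*The periods.* In a depth-first traversal, let $a_\alpha$ and $b_\alpha$ be the times at which node $\alpha$ is entered and left. These times are $1,\dots,2\nu$, each used once. The interval $[a_\alpha,b_\alpha]$ consists of the times that belong to descendants of $\alpha$.

Put $k=2mB+2$ and $n_r=1+2m(r-1)$. Associate with $(r,\alpha)$ the two periods
$$n_r+b_\alpha\qquad\text{and}\qquad n_r+a_\alpha+m .$$
All these periods are distinct. The sets $N_j$ of the two periods intersect exactly in $E_{r\alpha}=n_r+[a_\alpha,b_\alpha]$. Call the remaining periods *unused*. They include $1$ and $k$, and $N_1\cap N_k$ is empty.

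*The covariance.* Let $\mathcal S$ be the subspace of $\mathbb R^k$ in which the two entries associated with each $(r,\alpha)$ agree and all unused entries agree. Let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$. Define
$$\Lambda x=\frac1B\sum_{r,\alpha}(x_{n_r+b_\alpha}-x_1)\,o_{r\alpha},\qquad \Sigma^{-1}=\Lambda'\Lambda+\gamma\Pi+\epsilon I_k ,$$
where $\gamma$ and $\epsilon$ are positive. Since $\Lambda\mathbf 1=0$ and $\Pi\mathbf 1=0$, we have $W=\Lambda'\Lambda+\gamma\Pi+\epsilon Q_k$.

*The full interaction model.* Let $x(s)$ vanish in the unused periods. In both periods associated with $(r,\alpha)$, let it equal
$$\mu_\alpha1\{s_i=+1\text{ for all }i\in E_{r\alpha}\}.$$
Then $x\in\mathcal F$, $x(s)\in\mathcal S$ and $c'\delta(x)=2BL/k$. For each $r$, the nodes with a nonzero value form a set closed under taking descendants. By (11) and (12), $|\Lambda x(s)|^2\le6.5\log(L+1)/\nu$ for all $s$. We can therefore fix $\epsilon$ small enough that, for every $\gamma$ and every design $e$,
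$$\mathcal I_e^{\mathcal F}\le\Bigl(\frac k{2B}\Bigr)^2\frac{7\log(L+1)}{L^2\nu}. \tag{13}$$

*The additive model.* For $i=n_r+a_\beta$ or $i=n_r+b_\beta$, choose a leaf descending from $\beta$. Put $v_i=L^{-1/2}\sum_\alpha o_{r\alpha}$, summing over the ancestors of that leaf. For other periods, let $v_i$ be any unit vector. Then $|v_i|=1$, and $v_i'o_{r\alpha}=L^{-1/2}$ for $i\in E_{r\alpha}$.

Let $s_i$ be the sign of $v_i'G$, so that $E[s_iG]=\sqrt{2/\pi}\,v_i$. Suppose that $w\in\mathcal W$, $\Pi w=0$ and $c'w\mathbf 1=1$. The unused rows of $w$ are equal and supported in $N_1\cap N_k$, so they vanish. The two rows associated with $(r,\alpha)$ are equal and supported in $E_{r\alpha}$. Hence
$$E[G'\Lambda ws]=\sqrt{\frac2{\pi L}}\,\frac k{2B}.$$
By the Cauchy–Schwarz inequality,
$$E|\Lambda ws|^2\ge\frac2{\pi L\nu}\Bigl(\frac k{2B}\Bigr)^2 .$$

Let $e$ use this sequence $s$ with probability $0.9$, and independent uniform signs otherwise. It is symmetric, and
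$$\lambda(M_e)\ge\min\{0.9\,E|\Lambda ws|^2+0.1\,\gamma\operatorname{tr}(w'\Pi w):w\in\mathcal W,\ c'w\mathbf 1=1\}.$$
As $\gamma\to\infty$, the right side tends to the minimum subject to $\Pi w=0$. Indeed, the preceding bound shows that $c'w\mathbf 1$ vanishes on the common null space of the two quadratic forms. Modulo that space the minimisers are bounded, and every limit point satisfies $\Pi w=0$.

Since $1.8/\pi>1/2$, a sufficiently large $\gamma$ gives
$$\mathcal I_e^{\mathcal A}\ge\Bigl(\frac k{2B}\Bigr)^2\frac1{8L\nu}.$$
Compare this with (13), and use Lemma 2 for general $t$. ∎

## 6. Examples and comments

### 6.1. Effects common to all periods

Suppose that a transitive group $\Gamma$ of permutations of the periods preserves $\Sigma$ and satisfies $N_{\gamma j}=\gamma N_j$. Take $c=\mathbf 1/k$. Call $\xi$ *homogeneous* if $\xi(\gamma s)=\gamma\xi(s)$ for every $\gamma\in\Gamma$. For circular designs with circulant $\Sigma$, this gives the usual models in which treatment effects do not depend on the plot.

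**Proposition 13.** *Restricting either model to homogeneous functions, with or without added period effects, leaves $h(t)$ unchanged.*

*Proof.* For homogeneous $x$ we have $\|x(\gamma s)\|=\|x(s)\|$. So averaging a design over $\Gamma$ does not change its information in the homogeneous model without period effects.

For an invariant design and any $x$, the average of $\gamma^{-1}x(\gamma s)$ over $\Gamma$ is homogeneous. It has the same total effects as $x$ and no larger value of $E\|x\|^2$. By (1), the two optima agree. The model with added period effects lies between the two models just compared. ∎

Thus the bounds on $P_t$ in Theorems 4 and 6 also hold for the homogeneous models.

The noncircular model of Bailey and Druilhet (2014) is a submodel of $\mathcal F$ with $m=1$ and $c_1=0$. Our lower bounds on information hold in it. For the comparison, however, the additive model is $\mathcal A$. No finite bound on the cost can hold in general if the additive model is made to tie the first period to the later ones. With $k=2$, total effects are then estimable under additivity but not under full interaction.

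### 6.2. First-order carry-over

**Proposition 14.** *If $|N_j|\le2$ for every $j$, then $P_2=1$ and $P_t\le2$, for every $\Sigma$ and $c$.*

*Proof.* For a symmetric two-treatment design, replace $x(s)$ by $\{x(s)-x(-s)\}/2$. This preserves $\delta(x)$ and does not increase $E\|x\|^2$. An odd function of two signs is linear, so $P_2=1$. Now apply Lemma 2. ∎

### 6.3. Independent allocation and projective planes

For $M=I_k$, the logarithm can be replaced by a constant. Let the *arcsine design* draw $p$ with density $1/\{\pi\sqrt{p(1-p)}\}$, and then give each period treatment $+1$ independently with probability $p$. It is a randomised saturation design in the sense of Baird et al. (2018).

**Proposition 15.** *The arcsine design has $\mathcal I^{\mathcal F}\ge\lambda(I_k)/\pi^2$.*

*Proof.* Put $F(p)=E_p\,c'x(s)$, and let $w(p)\in\mathcal W$ have $i$th column $E_pD_ix$. Then $dF/dp=c'w(p)\mathbf 1$. Bessel's inequality and (2) give
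$$\lambda(I_k)\,p(1-p)(dF/dp)^2\le E_p\|x\|^2 .$$
Apply the Cauchy–Schwarz inequality to $c'\delta(x)=\int_0^1(dF/dp)\,dp$, using $\int_0^1\{p(1-p)\}^{-1/2}dp=\pi$. ∎

For example, let the $N_j$ be the lines of a projective plane of order $q$, labelled so that $j\in N_j$. Here $k=q^2+q+1$. Take $t=2$, $\Sigma=I_k$ and $c=\mathbf 1/k$. The full model has $k2^{q+1}$ parameters. Any two lines meet, so no block contains a constant neighbourhood for each of the two treatments. Discarding the plots with mixed neighbourhoods therefore leaves no information on $\phi_1-\phi_2$.

Each column of $w\in\mathcal W$ has at most $q+1$ nonzero entries. If $c'w\mathbf 1=1$, then
$$\operatorname{tr}(w'Q_kw)\ge\frac{q^2}{k}\sum_{j,i}w_{ji}^2\ge\frac{q^2}{q+1}.$$
Taking $w$ to be the incidence matrix divided by $q+1$ gives $w'Q_kw=qQ_k/(q+1)^2$, and so $\lambda^*\le qk/(q+1)^2$. Under the full model, the arcsine design therefore retains at least the fraction
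$$\frac4{\pi^2}\Bigl(1-\frac1k\Bigr)$$
of the best information available under additivity. This is about $40\%$ for large planes.

### 6.4. Comments

The results concern approximate designs, and hence the limit of many subjects on a fixed structure. Realising the information matrices by exact designs may need many distinct sequences.

The threshold design also has an unbiased estimator for any number of subjects, without fitting the interactions. Let $t=2$, let $M$ be nonsingular, and let $w^*$ attain $\lambda=\lambda(M)>0$. Draw $(g,\theta)$ from (3) independently for each subject, and average the quantities
$$\frac{2\kappa(M)}{\lambda R}\,(w^*g)'Wy .$$
The normal equations give $\operatorname{tr}(w^{*\prime}WwM)=\lambda c'w\mathbf 1$ for $w\in\mathcal W$. With Lemma 3 and the function $Y$ of Theorem 4, they show that each quantity has mean $c'\delta(\xi)$ over the allocation and the errors. Since $W\Sigma W=W$, its variance is at most
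$$\frac{4\kappa(M)}{\lambda}\Bigl(1+\max_s\|\xi(s)\|^2\Bigr).$$
The second term comes from the random allocation and may be large.

Three questions remain open. For $t\ge3$, the order $\log k$ is determined but its constant is not. For cross-over designs, Theorems 6 and 12 differ by a factor of order $\log\log m$. Finally, the covariance in Theorem 12 is not stationary, and we do not know whether stationary errors force the cost for cross-over designs to be bounded.
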